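# REST POINTS OF SHADOW PRICE ROUTING: LOCAL BOUNDS ON GLOBAL PERFORMANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a circuit-switched network routed by implied costs has stopped adapting, how far from optimal can it be? We study the question under the Erlang fixed-point approximation. With alternative routing, every rest point earns at least a fraction $\min_k Q_k$ of the linear programming bound, where $Q_k$ depends only on the load and capacity of link $k$ and on the maximal route length $\ell$. Equality is possible for every positive load, every capacity and every $\ell$. If $\ell$ is fixed, capacities are at least $C$ and blocking probabilities are bounded away from 1, the fraction is $1-O(C^{-1/2})$, whatever the size and topology of the network. With fixed routing, and revenues independent of the route chosen, the corresponding worst-case limit is $\frac12$ rather than 1. Omitting the acceptance probability from the comparison of routes restores the full guarantee. For a given network whose capacities and demands grow in proportion, both limits for fixed routing also hold in the exact stochastic model, with costs computed from true carried loads.

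LOSS NETWORK; IMPLIED COSTS; ALTERNATIVE ROUTING; LOCAL OPTIMA

## 1. Introduction

A network has links $k=1,\dots,K$, and link $k$ has $C_k\ge1$ circuits. Calls arrive in finitely many independent Poisson streams. Stream $d$ has rate $v_d$ and a finite set $R_d$ of routes. The sets $R_d$ are disjoint, with union $R$, although different routes may use the same links. Each route uses at least one link and at most $\ell$. A call accepted on route $r$ earns $w_r\ge0$ and occupies one circuit on each link $k\in r$. Holding times are independent with mean one. Put

$$\mathcal V=\Big\{\nu\in[0,\infty)^R:\ \sum_{r\in R_d}\nu_r\le v_d\ \text{ for all } d\Big\}.$$

By Little's law, no control which is unable to foresee holding times earns at a rate greater than

$$U=\max\Big\{\sum_r w_rx_r:\ x\in\mathcal V,\ \sum_{r\ni k}x_r\le C_k\ \text{ for all }k\Big\}. \tag{1.1}$$

Kelly [11] showed that, under the Erlang fixed-point approximation, the derivatives of the revenue rate $W$ are determined by one *implied cost* $c_k$ for each link. Write $s_r=w_r-\sum_{k\in r}c_k$ for the *surplus* of route $r$. Under fixed routing, if route $r$ is offered traffic $\nu_r$ and has loss probability $L_r$, then

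$$\partial W/\partial\nu_r=(1-L_r)s_r. \tag{1.2}$$

There is a similar formula for alternative routing. The costs can be found by a distributed computation, so the network can climb $W$ without central control.

What is the network guaranteed to earn when the climbing stops? Section 6 of [11] shows that $W$ may be bimodal, and argues informally that under fixed routing non-global maxima disappear in the limit of large capacities. It does not bound the loss at a local maximum. Alternative routing appears more dangerous, since the fixed-point equations can then have several solutions, some very inefficient [6]. We shall find that it is in fact the safer of the two.

We now describe the model of [11, Section 7]. Let $E(\rho,C)=(\rho^C/C!)/\sum_{n\le C}\rho^n/n!$ be Erlang's formula. For a link of capacity $C$ offered traffic $\rho\ge0$ put

$$B=E(\rho,C),\qquad g=1-B,\qquad y=\rho g,$$

$$\eta=E(\rho,C-1)-E(\rho,C),\qquad \delta=\rho\eta,\qquad \gamma=\frac{\eta}{g(1-\delta)}.$$

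A subscript $k$ indicates evaluation at $(\rho_k,C_k)$. Let $b\in\{0,1\}^K$ record which links are full, and let $\mathbb E$ denote expectation when the $b_k$ are independent with means $B_k$. Let $\mathcal V(b)$ consist of the vectors in $\mathcal V$ which vanish on every route containing a full link. A *policy* assigns to each $b$ a vector $\lambda(b)\in\mathcal V(b)$. An *operating point* is a policy together with loads $\rho_k$ such that

$$y_k=\sum_{r\ni k}\lambda_r\quad\text{for all }k,\qquad\text{where }\lambda_r=\mathbb E\lambda_r(b). \tag{1.3}$$

These are the Erlang fixed-point equations, and any solution is allowed. The revenue rate is $W=\sum_rw_r\lambda_r$. With $H(b)=\sum_rs_r\lambda_r(b)$, the cost relation [11, (7.5)] reads $c_k=\delta_kc_k+\eta_k\,\partial\mathbb EH/\partial g_k$, the function $H$ being held fixed in the differentiation. Equivalently,

$$c_k=\gamma_kg_k\,\frac{\partial\,\mathbb EH}{\partial g_k}. \tag{1.4}$$

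A *rest point* is an operating point with a solution $c$ of (1.4) such that

$$\lambda(b)\ \text{ maximizes }\ \sum_rs_r\nu_r\ \text{ over }\nu\in\mathcal V(b),\quad\text{for every }b. \tag{1.5}$$

Thus a call tries its routes of positive surplus in decreasing order of surplus, and never uses a route of negative surplus. Local maxima of $W$ are rest points, subject to a small proviso about unused links (Lemma 3.2).

Our main result, Theorem 3.4, is that at every rest point

$$W\ge U\min_kQ_k,\qquad\text{where}\qquad Q=\frac{1+\ell\gamma y}{g^{-\ell}+\ell\gamma C}. \tag{1.6}$$

Each link can compute $Q_k$ from $\ell$ and its own load and capacity. For every $C$, $\ell$ and $\rho>0$ there is a network of $\ell$ such links in series for which (1.6) is an equality.

Let $\alpha(C,\ell)$ be the common value of $g^\ell$ and $y/C$ at the unique load for which they agree. This is the acceptance probability, under the approximation, of a stream of rate $C$ offered to $\ell$ links of capacity $C$ in series. If all capacities are at least $C$ and all $B_k\le1-1/M$, where $M\ge2$, then (1.6) gives

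$$W/U\ \ge\ \min\{\alpha(C,\ell),\ 1-2M^{\ell-1}/C\},\qquad \alpha(C,\ell)\ge1-\sqrt{\ell/C}. \tag{1.7}$$

When $C\ge12M^{2\ell-2}$ the minimum is $\alpha(C,\ell)$, and no better guarantee is valid even for the global maximum of $W$. When $\ell=1$ no condition on blocking is needed. For example, take routes of at most two links, capacities of at least 100, and no link blocking more than three calls in four. Then every rest point earns at least 90% of $U$.

Sections 2 and 3 prove these statements. Section 4 treats admission control, and gives a test on each route which certifies that a rest point is exactly a global maximum.

Section 5 treats fixed routing, where calls of a stream are shared among routes by comparing the derivatives (1.2). If revenues depend only on the stream, the worst-case ratio $W/U$ tends to $\frac12$ as $C\to\infty$ with $\ell$ and $M$ fixed or growing sufficiently slowly, in the following sense: $\frac12$ is a lower bound for the limit for each $M$, and is approached by strict local maxima as $M$ increases. The cause is the factor $1-L_r$, which hides a valuable route behind a link congested by cheap traffic. If routes are compared by $s_r$ alone, (1.6) holds again. Section 6 proves the limits $\frac12$ and 1 for the exact stochastic network under proportional scaling.

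The results on alternative routing concern the approximation only. Throughout we study points at which a scheme is at rest, and do not prove that any particular recursion converges.

The bound (1.1), and the fact that controls built from its solution attain it asymptotically, are classical; see [12], [16], and for dynamic controls [8], [9]. For one link, Levi and Radovanović [13] showed that such a control earns a fraction $1-E(C,C)=\alpha(C,1)$ of the bound. Elmachtoub and Shi [5] give guarantees for suitably constructed static prices, including some for networks, and show that for one link the best static prices solve a concave fractional program. These network guarantees concern selected controls. We know of none for all rest points, although gradient ascent on this problem remains in use as a heuristic [4]. Hunt [7] studies the separate question of whether the implied costs approximate their exact counterparts.

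Reducing a network bound to a single-link inequality, with a very simple extremal network, is an idea from the theory of selfish routing [3], [14]. To handle overlapping alternative routes we use an inequality from reliability theory due to Birnbaum, Esary and Marshall [1].

## 2. A single link

Let $X$ be a Poisson variable of mean $\rho$ conditioned not to exceed $C$. Its mean is $y$. Write $\sigma^2$ for its variance, and put

$$z=C-y,\qquad a=\gamma z.$$

Let a dot denote $\rho\,d/d\rho$. The form of the distribution gives $\dot B=Bz$ and $\dot y=\sigma^2$. Also $\dot B=g\delta$ by [11, Lemma 2.1], and hence $\dot y=y(1-\delta)$. For $\rho>0$ it follows that

$$\delta=\frac{Bz}{g},\qquad \sigma^2=y(1-\delta),\qquad \gamma=\frac{\delta}{\sigma^2}=-\frac{d\log g}{dy}. \tag{2.1}$$

The Cauchy–Schwarz inequality for $C-X$ gives $z^2\le g(\sigma^2+z^2)$. This says that $a\le1$, or equivalently that $\delta\le y/C$. Further, $z\ge P\{X<C\}=g$ and $CB=\rho P\{X=C-1\}\le\rho g$. Thus

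$$a\le1,\qquad \delta\le y/C,\qquad g\le z\le g/B,\qquad 1/g\le1+\rho/C. \tag{2.2}$$

**Lemma 2.1.** The quantity $a$ is non-decreasing in $\rho$, and $\sigma^2\le z(z+1)$.

*Proof.* If $C=1$ then $z=g$, $\sigma^2=Bg$ and $a=1$. Suppose $C\ge2$, and put $u=1-\delta$ and $F=z(z+1)-Cu(1+u)$. From (2.1),

$$\dot z=-u(C-z),\qquad \dot u=-(1-u)(z+1-uC/z).$$

Since $a=(1-u)z/(uy)$, these give $\dot a/a=F/(uz)$. They also give

$$\dot F=-(2z+1)u(C-z)+C(1+2u)(1-u)(z+1-uC/z).$$

At a zero of $F$ we have $z>u$, because $C\ge2$. Substituting $C=z(z+1)/(u(1+u))$ there yields

$$\dot F=-\frac{z(z-u)}{(1+u)^2}\big[(1+u+2u^2)z+1+u^2\big]<0.$$

So if $F$ were negative at some load it would be negative at all greater loads, and $a$ would decrease strictly from a value at most 1. But as $\rho\to\infty$ each of $g$, $z$ and $\sigma^2$ is asymptotic to $C/\rho$, and $a=Bz^2/(g\sigma^2)\to1$. Hence $F\ge0$. This proves the first assertion, and the second follows from $\sigma^2\le Cu$. ∎

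**Lemma 2.2.** Let primes indicate a second value of the load. Then

$$g'/g\le(z'/z)^a. \tag{2.3}$$

For any collection of links with $\sum_ka_k\le1$,

$$\prod_k\frac{g_k'}{g_k}\le1-\sum_k\gamma_k(y'_k-y_k). \tag{2.4}$$

*Proof.* By (2.1), $d\log g/d\log z=a$. Since $z$ decreases with $\rho$, Lemma 2.1 shows that $\log g$ is concave in $\log z$. This gives (2.3), with zero loads included by continuity. The weighted arithmetic–geometric mean inequality gives $\prod(z'_k/z_k)^{a_k}\le1+\sum a_k(z_k'/z_k-1)$, and (2.4) follows. ∎

We turn to the function $Q$ of (1.6). Clearly $0<Q\le1$, and

$$Q\ge\theta\quad\Longleftrightarrow\quad 1+\ell\gamma(y-\theta C)\ge\theta g^{-\ell}. \tag{2.5}$$

**Lemma 2.3.** Write $\alpha=\alpha(C,\ell)$, and let $M\ge2$.

(i) If $\ell a\le1$ then $Q\ge\alpha$. In particular, if $\ell=1$ then $Q\ge1-E(C,C)$ at every load.

(ii) If $\ell a>1$ and $g\ge1/M$ then $Q\ge1-2M^{\ell-1}/C$.

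(iii) The constant $\alpha$ increases with $C$, and $E(C,C)\le1-\alpha\le\sqrt{\ell/C}$. If $C\ge12M^{2\ell-2}$ then $\alpha\le1-2M^{\ell-1}/C$.

*Proof.* (i) Apply (2.4) to $\ell$ copies of the link, choosing the second load so that $(g')^\ell=y'/C=\alpha$. The result is (2.5) with $\theta=\alpha$. When $\ell=1$ this second load is $C$, and $a\le 1$ always.

(ii) Choose $\rho'\ge\rho$ with $g'=1/M$. Then $z'\le z$, and $z'\le2/M$ by (2.2). From (2.3), $(g'/g)^\ell\le(z'/z)^{\ell a}\le z'/z$. Hence $zg^{-\ell}\le T$, where $T=2M^{\ell-1}$. In particular $z\le T$. With $\theta=1-T/C$,

$$1+\ell\gamma(y-\theta C)=1+\ell a(T/z-1)\ge T/z\ge g^{-\ell},$$

and (2.5) applies.

(iii) At the load defining $\alpha$ we have $\rho=Cg^{\ell-1}$, so $1-g=E(Cg^{\ell-1},C)$. Now

$$1/E(tC,C)=\sum_{j\ge0}t^{-j}\prod_{0\le m<j}(1-m/C)^+$$

increases with $C$ and decreases with $t$. Therefore $g$, and with it $\alpha$, increases with $C$. At the same load $(1-\alpha)^2=(1-g^\ell)z/C\le\ell Bz/C\le\ell/C$.

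This load is at most $C$, so $1-\alpha\ge z_0/C$, where $z_0=CE(C,C)$ is the value of $z$ at $\rho=C$. At $\rho=C$, (2.1) gives $\sigma^2=C-z_0-z_0^2$, and so $2z_0(z_0+1)\ge C$ by Lemma 2.1. If $C\ge12M^{2\ell-2}$ this forces $z_0\ge2M^{\ell-1}$. ∎

**Lemma 2.4.** If $Q\ge\theta>0$ then $B+a\le(\theta^{-1}-1)(\ell^{-1}+\gamma y)$. Also $a\le C^{-1/2}(1+\gamma y)$ at every load.

*Proof.* Subtract $1+\ell\gamma y$ from both sides of $g^{-\ell}+\ell\gamma C\le(1+\ell\gamma y)/\theta$, and use $g^{-\ell}\ge1+\ell B$. For the second assertion take $\ell=1$ and $\theta=1-E(C,C)$. Then $\theta^{-1}-1$ is the value at $\rho=C$ of both $B/g$ and $z/y$. Its square is therefore the value there of $\delta/y$, which is at most $1/C$. ∎

## 3. Main results for alternative routing

At any operating point, and for any vector $c$, (1.3) gives

$$W=\sum_r\lambda_rs_r+\sum_kc_ky_k=\mathbb EH+\sum_kc_ky_k. \tag{3.1}$$

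Put $m_d=\max_{r\in R_d}s_r^+$. If $c\ge0$, the same decomposition of $\sum w_rx_r$ in (1.1) gives

$$U\le\bar U:=\sum_dv_dm_d+\sum_kc_kC_k. \tag{3.2}$$

**Lemma 3.1.** At a rest point $c\ge0$. If $w=0$ then $c=0$.

*Proof.* Freeing a link enlarges $\mathcal V(b)$, and so by (1.5) cannot reduce $H(b)$. Hence $c\ge0$ by (1.4). If $w=0$ then $s\le0$, so $H=0$ and $c=0$. ∎

The next lemma does not require the fixed point to depend differentiably on the policy.

**Lemma 3.2.** Suppose an operating point is a local maximum of $W$ on the set of operating points, and that $\rho_k>0$ whenever $C_k=1$. Then it is a rest point, after a change of the policy on configurations of probability zero.

*Proof.* Set $E(\rho,C)=0$ for $\rho<0$. This adds no solutions to (1.3), and by hypothesis all functions involved are continuously differentiable near the given point.

We apply the Fritz John multiplier rule, for equality constraints on a closed convex set [2, Theorem 6.1.1]. It provides $(\kappa,c)\ne0$, with $\kappa\in\{0,1\}$, such that

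$$\kappa W+\sum_kc_k\Big(y_k-\sum_{r\ni k}\lambda_r\Big)$$

has zero derivative in each $\rho_k$ and non-positive derivative in every feasible direction of the policy. This expression equals $\mathbb EH+\sum c_ky_k$, where $H$ is formed from the revenues $\kappa w$. The first condition is therefore (1.4). The expression is linear in the policy, so the second is (1.5) for configurations of positive probability.

Redefine the policy elsewhere so that (1.5) holds. If $B_k>0$ this leaves $\partial\mathbb EH/\partial g_k$ unchanged, and if $B_k=0$ then $\gamma_k=0$. So we have a rest point for the revenues $\kappa w$, and Lemma 3.1 excludes $\kappa=0$. ∎

The second inequality in the following lemma is from [1]. We include its short proof.

**Lemma 3.3.** Take a non-empty family of routes. Let $h$ be the probability that at least one of them has no full link, and put $q_k=(g_k/h)\,\partial h/\partial g_k\ge0$. Then

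$$\sum_kq_k\le\ell,\qquad h\ge\prod_kg_k^{q_k}.$$

*Proof.* The quantity $hq_k$ is the probability that some route of the family is free and that every such route contains $k$. At most $\ell$ links can have this property at once, which gives the first inequality.

Put $\chi(x)=-x\log x$. The second inequality is $\sum_k\chi(g_k)\,\partial h/\partial g_k\ge\chi(h)$. We prove this for the probability $h$ of any event preserved by freeing links, by induction on $K$. It is trivial for $K=0$. Condition on link 1 to write $h=g_1h_1+(1-g_1)h_0$, where $h_0\le h_1$. By induction the left-hand side is at least

$$\chi(g_1)(h_1-h_0)+g_1\chi(h_1)+(1-g_1)\chi(h_0)=\chi(g_1h_1)-\chi(g_1h_0)+\chi(h_0).$$

The interval $[h_0,h]$ is a translate to the right of $[g_1h_0,g_1h_1]$. Since $\chi$ is concave, the last expression is at least $\chi(h)$. ∎

**Theorem 3.4.** At every rest point $W\ge\theta\bar U\ge\theta U$, where $\theta=\min_kQ_k$.

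*Proof.* Take $h$ and $q_k$ as in Lemma 3.3. Multiply the inequality (2.5) for link $k$ by $q_k/\ell$, multiply the inequality $1\ge\theta$ by $1-\sum q_k/\ell$, and add. By the arithmetic–geometric mean inequality and Lemma 3.3,

$$1+\sum_kq_k\gamma_k(y_k-\theta C_k)\ \ge\ \theta\Big[1-\sum_k\frac{q_k}{\ell}+\sum_k\frac{q_k}{\ell}g_k^{-\ell}\Big]\ \ge\ \theta\prod_kg_k^{-q_k}\ \ge\ \frac\theta h.$$

That is,

$$h+\sum_k\gamma_kg_k\frac{\partial h}{\partial g_k}(y_k-\theta C_k)\ge\theta. \tag{3.3}$$

For $0\le t<m_d$ let $h_{d,t}$ be the function $h$ for the family $\{r\in R_d:s_r>t\}$. By (1.5),

$$\mathbb EH=\sum_dv_d\int_0^{m_d}h_{d,t}\,dt,$$

identically in $g_1,\dots,g_K$. The left-hand side of (3.3) is linear in $h$. Integrating, summing and using (1.4), we obtain

$$\mathbb EH+\sum_kc_k(y_k-\theta C_k)\ge\theta\sum_dv_dm_d.$$

By (3.1) this is $W\ge\theta\bar U$. Lemma 3.1 and (3.2) complete the proof. ∎

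**Corollary 3.5.** Suppose all capacities are at least $C$. A rest point with all $B_k\le1-1/M$, where $M\ge2$, satisfies (1.7). It satisfies $W\ge\alpha(C,\ell)U$ if $C\ge12M^{2\ell-2}$. If $\ell=1$, every rest point satisfies $W\ge(1-E(C,C))U$.

*Proof.* Combine Theorem 3.4 with Lemma 2.3. ∎

*Remark.* The constant $M$ can be bounded in advance. Let $\hat v_k$ be the total rate of the streams having a route through link $k$. Then $\rho_k\le\hat v_k$ by (1.3), and so $1/g_k\le1+\hat v_k/C_k$. If capacities and demands are multiplied by $N$, it follows that every rest point has $W/U=1-O(N^{-1/2})$. A solution of the fixed-point equations which wastes a fixed fraction of $U$ cannot be at rest for large $N$.

**Theorem 3.6.** Fix $C$ and $\ell$. Each of the following occurs in a network of $\ell$ links of capacity $C$, with one route for each stream.

(i) For any given $\rho>0$, a rest point has all loads equal to $\rho$, and $W=QU$.

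(ii) For any given $\rho>C$, a strict local maximum of $W$, as a function of the admitted rates, has all loads equal to $\rho$ and $W/U$ as close to $Q$ as we please.

(iii) Every operating point has $W\le\alpha(C,\ell)U$.

*Proof.* (i) Choose $0<v<\min(\rho,C)$ and put $c=\gamma vg^\ell$. A through stream of rate $v$ uses all the links and pays $1+\ell c$. Each link also has a local stream, of rate $\max(\rho,C)$, paying $c$. Whenever there is room, accept all through calls, and accept local calls at rate $\rho-vg^{\ell-1}$.

Then (1.3) holds. With all costs equal to $c$, the through route has surplus 1 and the others have surplus 0, so (1.4) and (1.5) hold. By (3.1), $W=vg^\ell(1+\ell\gamma y)$. The flows $v$ and $C-v$ attain the bound (3.2), so $U=v+\ell cC=vg^\ell(g^{-\ell}+\ell\gamma C)$.

(ii) Require also $v\le\rho-C$, and reduce the rate of each local stream to $\rho-vg^{\ell-1}$. This rate is at least $C$, so $U$ is unchanged. Now replace $c$ by $\gamma[vg^\ell+\varepsilon(y-vg^\ell)]$, and take revenues $1+\ell c$ and $c+\varepsilon$. Equation (1.4) still holds, all streams are fully admitted, and all surpluses are positive. By (1.2) we have a strict local maximum. Let $\varepsilon\downarrow0$.

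(iii) Use only a through stream, with rate $C$ and revenue 1. Then $U=C$. At an operating point all links carry the same load, and $W=y\le Cg^\ell$. Hence $y\le\alpha(C,\ell)C$. ∎

*Remark.* By (2.2), $\gamma=a/z\le1/g$, so $Q\le(1+\ell C)g^{\ell-1}$. Thus the second term in (1.7) identifies the right threshold. Fix $\ell\ge2$, let $C\to\infty$, and allow blocking probabilities up to $1-1/M$. The worst ratio $W/U$ at a rest point tends to 1 if $M^{\ell-1}/C\to0$, and to 0 if $M^{\ell-1}/C\to\infty$.

## 4. Admission control

Suppose that each stream has a single route $r$, and write $v_r$ for its rate. Put $G_r=1-L_r=\prod_{k\in r}g_k$.

**Theorem 4.1.** Suppose that at a rest point $\sum_{k\in r}a_k\le1$ for every route with $s_r>0$. Then the rest point is a global maximum of $W$.

*Proof.* At the rest point $\mathbb EH=\sum_rv_rs_r^+G_r$, and so $c_k=\gamma_k\sum_{r\ni k}v_rs_r^+G_r$. Let primes indicate another operating point, for which $0\le\lambda_r'\le v_rG'_r$. Apply (3.1) to that point with the unprimed costs, and then use (2.4):

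$$W'\le\sum_rv_rs_r^+G_r'+\sum_kc_ky'_k\le\sum_rv_rs_r^+G_r\Big[1-\sum_{k\in r}\gamma_k(y'_k-y_k)\Big]+\sum_kc_ky_k'.$$

The right-hand side equals $\mathbb EH+\sum c_ky_k=W$. ∎

**Corollary 4.2.** For each $\ell$ and each $L<1-e^{-1}$ there is a $C_0$ with the following property. If all capacities are at least $C_0$, a rest point at which $L_r\le L$ on all routes of positive surplus is a global maximum.

*Proof.* Let $C\to\infty$ with $t=\rho/C>1$ fixed. The probability that $C-X=j$ is proportional to $t^{-j}\prod_{m<j}(1-m/C)^+$. By dominated convergence this distribution and its moments tend to those of a geometric law, and both $B$ and $a=Bz^2/(g\sigma^2)$ tend to $1-1/t$. Both are monotone in $t$ with values in $[0,1]$, so $\sup_\rho|a-B|\to0$. Finally $\sum_{k\in r}B_k\le-\log(1-L)<1$, and Theorem 4.1 applies. ∎

## 5. Fixed routing

Now each call has one attempt. The control is a vector $\nu\in\mathcal V$ of offered traffics, and $\lambda_r=\nu_rG_r$. The fixed point is unique [10], and is therefore continuous in $\nu$. Relation (1.4) becomes

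$$c_k=\gamma_kS_k,\qquad S_k=\sum_{r\ni k}\lambda_rs_r. \tag{5.1}$$

The matrix of this linear system is the identity plus a product of two positive semi-definite matrices. So its solution is unique and continuous in $\nu$ (compare [11, Theorem 4.1]).

We consider two rules. Say that $\nu$ is at rest under the *gradient rule* if $x=\nu$ maximizes $\sum_r(1-L_r)s_rx_r$ over $x\in\mathcal V$. This is the rule proposed in [11, Section 5], and by (1.2) every local maximum is at rest under it. Say that $\nu$ is at rest under the *surplus rule* if $x=\nu$ maximizes $\sum_rs_rx_r$. The rules agree when each stream has one route.

Under either rule $s_r\ge0$ whenever $\nu_r>0$. Hence $c\ge0$, and (3.2) holds. Moreover (3.1) gives

$$W\ge\sum_kS_k(\ell^{-1}+\gamma_ky_k). \tag{5.2}$$

With $C=\min_kC_k$, Lemma 2.4 then gives

$$\sum_kc_kz_k=\sum_ka_kS_k\le\ell C^{-1/2}W. \tag{5.3}$$

**Theorem 5.1.** There is a point at rest under the surplus rule, and every such point has $W\ge U\min_kQ_k$.

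*Proof.* Since $s$ is continuous in $\nu$, existence follows from Kakutani's theorem. Given such a point, treat each route as a separate stream of rate $\nu_r$. Admitting all these streams is a rest point in the sense of Section 1. Since $\sum_r\nu_rs_r=\sum_dv_dm_d$, the quantity $\bar U$ is the same as in the original network. Apply Theorem 3.4 and (3.2). ∎

**Theorem 5.2.** Suppose $w_r$ is constant on each $R_d$. Let $\nu$ be at rest under the gradient rule, with all $g_k\ge1/M$, and put $\theta=\min_kQ_k$. Then

$$U\le\big[2+M^\ell(\theta^{-1}-1)\big]W.$$

*Proof.* If $m_d>0$ then all of stream $d$ is offered, and each route $r\in R_d$ in use has $G_rs_r\ge M^{-\ell}m_d$. Also $m_d\le w_r$. Therefore

$$v_dm_d=\sum_{r\in R_d}(\lambda_r+\nu_rL_r)m_d\le\sum_{r\in R_d}\big(\lambda_rw_r+M^\ell\lambda_rs_rL_r\big),$$

and this is trivially true if $m_d=0$. Since $L_r\le\sum_{k\in r}B_k$, we obtain $\sum v_dm_d\le W+M^\ell\sum B_kS_k$. Next,

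$$\sum c_kC_k=\sum c_ky_k+\sum a_kS_k\le W+\sum a_kS_k.$$

By Lemma 2.4 and (5.2), $\sum(B_k+a_k)S_k\le(\theta^{-1}-1)W$. The result follows from (3.2). ∎

By Lemma 2.3 the bracket tends to 2 as $C\to\infty$ with $\ell$ and $M$ fixed. The constant 2 cannot be reduced.

**Theorem 5.3.** For $0<\varepsilon<\frac12$ and any integer $N\ge1$, take two links of $N$ circuits and the following streams, each call needing a single link.

| Stream | Rate | Revenue | May use |
|---|---|---|---|
| 1 | $(1-\varepsilon)N$ | $1$ | link 1 or link 2 |
| 2 | $N$ | $1-\varepsilon$ | link 1 |
| 3 | $4N/\varepsilon$ | $\varepsilon$ | link 2 |

Then $U\ge2(1-\varepsilon)N$, but $W$ has a strict local maximum on $\mathcal V$ with $W\le(1+\varepsilon)N$.

*Proof.* Placing stream 1 on link 2 and stream 2 on link 1 gives the bound on $U$.

Instead offer all of stream 1 to link 1 and all of stream 3 to link 2. Offer stream 2 at a rate $t\in[0,N]$ which then maximizes $W$. Clearly $W\le(1+\varepsilon)N$.

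By (5.1), $c_k$ is $\delta_k$ times the mean revenue of the calls on link $k$. If stream 2 were not offered we would have $c_1=\delta_1\le y_1/N<1-\varepsilon$, and its derivative (1.2) would be positive. So $t>0$, and hence $c_1\le1-\varepsilon$.

By (2.2), $g_1\ge\frac13$. The derivative (1.2) for stream 1 is thus at least $\varepsilon/3$ on link 1. On link 2 it is at most $g_2=y_2/\rho_2<\varepsilon/4$. For stream 3 it is $g_2\varepsilon(1-\delta_2)>0$.

These strict comparisons persist in a neighbourhood. From any nearby point, restoring the offers of streams 1 and 3 along a line segment therefore increases $W$, strictly if they had been changed. Finally, $W$ is then a non-constant rational function of the rate of stream 2, so its maximizer $t$ is isolated. ∎

*Remark.* With single-link routes and fixed routing the approximation is exact, so this local maximum belongs to the true revenue function. It persists for all $N$, in contrast with what the informal limiting argument of [11, Section 6] suggests. In the limit, withdrawing some of stream 3 costs nothing. For every finite $N$ it costs a little, and so the climb never uncovers link 2.

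Such traps do not arise when the aim is to minimize lost calls in a network with enough capacity. Here no condition on blocking is needed.

**Theorem 5.4.** Suppose all $w_r=1$, all capacities are at least $C$, and $U=\sum_dv_d$. Then every point at rest under the gradient rule has $U-W\le3\ell C^{-1/4}U$.

*Proof.* Let $x$ attain (1.1) and put $t_k=\sum_{r\ni k}x_r$, so that $t_k\le C_k$ and $\sum t_k\le\ell U$. We have

$$U=\sum x_rG_rs_r+\sum x_rL_rs_r+\sum c_kt_k.$$

The first sum is at most $\sum\lambda_rs_r$. The second is at most $\sum t_kB_k$, since $s_r\le1$. By (3.1) and (5.3),

$$U-W\le\sum_kt_kB_k+\ell C^{-1/2}U. \tag{5.4}$$

In the other direction, $U-W\ge\sum_r\lambda_r(G_r^{-1}-1)\ge\sum_ky_kB_k/g_k$. Each term is non-negative and equals $C_kB_k/g_k-\delta_k$. Hence

$$U-W\ge\sum_kt_k(B_k+B_k^2-C^{-1}).$$

Comparison with (5.4) gives $\sum t_kB_k^2\le2\ell C^{-1/2}U$. By the Cauchy–Schwarz inequality $\sum t_kB_k\le\sqrt2\,\ell C^{-1/4}U$, and (5.4) gives the result. ∎

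## 6. Costs computed from true carried loads

The scheme of [11, Section 5] works from measurements. We now drop the approximation and study its rest points under fixed routing, taking the measured averages to be exact.

The numbers $n=(n_r)$ of calls in progress have stationary distribution $\pi(n)\propto\prod_r\nu_r^{n_r}/n_r!$ on the states allowed by the capacities. In this section $L_r$, $\lambda_r=\nu_r(1-L_r)$ and $W^*=\sum w_r\lambda_r$ are the true values under $\pi$. The load $y_k=\sum_{r\ni k}\lambda_r$ is the true carried load, and $z_k,\delta_k,\gamma_k,\sigma_k^2$ are the values for an isolated link of the same capacity carrying $y_k$.

The measured costs [11, (5.7)] are then the solution of (5.1), and the two rules are defined as before. Relations (3.2), (5.2), (5.3) and the first equality in (3.1) hold with $W^*$ in place of $W$, since their proofs made no use of independence between links.

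Fix a network, and multiply its capacities and demands by an integer $N\ge2$. The bound (1.1) becomes $NU$. Constants implied by $O(\cdot)$ may depend on the original network, but not on $N$ or $\nu$.

**Lemma 6.1.** If $\nu\in N\mathcal V$ and $s_r\ge0$ whenever $\nu_r>0$, then $\sum_r(\nu_r-\lambda_r)s_r=O(\sqrt N\log N)$.

*Proof.* We use the change of measure from [10]. Write $\phi(r)=\sum_{k\in r}\phi_k$, and let $\phi\ge0$ minimize $\sum_r\nu_re^{-\phi(r)}+N\sum_k\phi_kC_k$. Put $x_r=\nu_re^{-\phi(r)}$. Then $\sum_{r\ni k}x_r\le NC_k$, with equality if $\phi_k>0$. In particular $\phi_k=O(1)$.

Let $P$ be the law of independent Poisson variables with means $x_r$, and let $I_k(n)=NC_k-\sum_{r\ni k}n_r$. Then, for a normalizing constant $Z$,

$$\pi(n)=Z^{-1}P(n)\exp\Big(-\sum_k\phi_kI_k(n)\Big)\qquad\text{when all }I_k(n)\ge0.$$

The state $n_r=\lfloor x_r\rfloor$ is feasible and has $\sum\phi_kI_k(n)=O(1)$. It is a mode of $P$, so Markov's inequality gives it probability at least $\prod_r(4x_r+4)^{-1}$. Hence $-\log Z\le O(\log N)$.

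The relative entropy $D$ of $\pi$ with respect to $P$ satisfies $D+\sum_k\phi_kz_k=-\log Z$. Both terms are non-negative, so

$$D=O(\log N),\qquad\sum_k\phi_kz_k=O(\log N). \tag{6.1}$$

For $|t|\le1$ the variational inequality for entropy gives $D\ge t\lambda_r-x_r(e^t-1)\ge t(\lambda_r-x_r)-t^2x_r$. Taking $t=\pm N^{-1/2}$ shows that $|\lambda_r-x_r|=O(\sqrt N\log N)$.

Now $\nu_r-\lambda_r=\lambda_r(e^{\phi(r)}-1)+e^{\phi(r)}(x_r-\lambda_r)$. Since $c\ge0$, we have $0\le s_r\le w_r$ on routes in use. Therefore

$$\sum_r(\nu_r-\lambda_r)s_r=O\Big(\sum_k\phi_kS_k+\sqrt N\log N\Big).$$

It remains to bound $S_k$. By (5.1) and (2.1),

$$\frac{S_k}{1-\delta_k}=S_k+c_ky_k=\sum_{r\ni k}\lambda_r(s_r+c_k)\le y_k\max_rw_r.$$

Thus $S_k=O(\sigma_k^2)$. By Lemma 2.1, $\sigma_k^2\le\min\{NC_k,\,z_k(z_k+1)\}\le z_k(1+\sqrt{NC_k})$. The result follows from (6.1). ∎

**Theorem 6.2.** In the exact model with measured costs:

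(i) there is a point at rest under the surplus rule, and every such point has $W^*\ge NU-O(\sqrt N\log N)$;

(ii) if $w_r$ is constant on each $R_d$, every point at rest under the gradient rule has $W^*\ge\frac12NU-O(\sqrt N\log N)$, and no larger constant than $\frac12$ is valid for all networks.

*Proof.* (i) Existence again follows from Kakutani's theorem. By (3.2),

$$NU\le\sum_r\nu_rs_r+N\sum_kc_kC_k=W^*+\sum_r(\nu_r-\lambda_r)s_r+\sum_kc_kz_k.$$

Apply Lemma 6.1 and (5.3).

(ii) Whitt's product bound [15] states that

$$1-L_r\ge\prod_{k\in r}\Big[1-E\Big(\sum_{r'\ni k}\nu_{r'},NC_k\Big)\Big].$$

By (2.2) this is at least $G=(1+\sum_dv_d)^{-\ell}$. Hence $s_r\ge Gm_d$ for each route $r\in R_d$ in use. As in Theorem 5.2,

$$N\sum_dv_dm_d\le W^*+G^{-1}\sum_r(\nu_r-\lambda_r)s_r,\qquad N\sum_kc_kC_k\le W^*+\sum_kc_kz_k.$$

Add these, and apply (3.2), Lemma 6.1 and (5.3). The network of Theorem 5.3, in which the approximation is exact, shows that $\frac12$ cannot be improved. ∎
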